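# The Complexity of Three-Valued Implication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyersdorff, Meier, Thomas and Vollmer classified the problem whether a finite set of formulae implies a formula, for every finite set of Boolean connectives. We obtain a classification for three truth values. For every finite set of three-valued connectives and every set of designated values, the implication problem is in P or is coNP-complete. The two cases are separated by an algebraic criterion that is decidable from the truth tables. Unlike in the Boolean case, the criterion does not depend only on the clone generated by the connectives: adding a definable connective can turn a polynomial-time problem into a coNP-complete one. The proof uses the dichotomy theorem for constraint satisfaction.

## 1. Introduction

Which connectives make propositional reasoning hard? Lewis [16] answered this question for satisfiability. Beyersdorff, Meier, Thomas and Vollmer [3] answered it for implication: deciding $\Gamma\models\varphi$ takes polynomial time if the connectives are all linear, all conjunctions, or all disjunctions, and is coNP-complete otherwise. These results, and many others surveyed in [4], rest on Post's description of all Boolean clones [18].

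A third truth value takes this tool away, since there are continuum many clones on three elements [15]. For constraint satisfaction problems (CSPs), Bulatov [5] extended Schaefer's Boolean dichotomy [19] to three elements, and Bulatov [6] and Zhuk [22] later settled all finite domains. For implication, particular many-valued logics have been analysed, for example in [8], but we know of no classification of all three-valued logics. The related satisfiability and equivalence problems are classified for two-element algebras [9]. Over larger algebras they can have intermediate complexity, under the exponential time hypothesis and a conjectured circuit lower bound [14].

The CSP dichotomy does not apply directly, for three reasons. First, formulae have unbounded size, and a logic without equality cannot name their subformulae. Second, a countermodel must satisfy many formulae but falsify only one, so negative constraints cannot be combined freely. Third, truth values need not be available as constants, and variables standing in for them may take unintended values.

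We show that every three-valued logic nevertheless has an implication problem that is in P or coNP-complete (Theorem 1). The proof identifies the constraints that a single conclusion can impose arbitrarily often. If these constraints, together with the premises, form a hard CSP, we reduce that CSP to implication without using constants. If they do not, they have a rigid product structure, and the search for a countermodel splits into polynomially many tractable CSP instances. Logics determined by their proper subalgebras are treated separately, using [3].

We also show that no classification by clones is possible unless $\mathrm P=\mathrm{NP}$ (Proposition 12).

## 2. Preliminaries

Reductions are polynomial-time many-one reductions. Formulae are written as trees, without sharing.

A *logic* is a triple $M=(A,B,D)$. Here $A$ is a finite set of truth values, $B$ is a finite set of operations on $A$ called *connectives*, and $D\subseteq A$ is the set of *designated* values. A *model* of $\Gamma$ is an assignment that gives every formula of $\Gamma$ a designated value. A *countermodel* of $(\Gamma,\varphi)$ is a model of $\Gamma$ that gives $\varphi$ an undesignated value. We write $\Gamma\models\varphi$ if there is no countermodel.

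A *polynomial* is a formula in which elements of $A$ may occur as constants. It is *read-once* if no variable occurs twice. A *subalgebra* is a nonempty subset of $A$ closed under $B$.

Call the connectives on a two-element set *tame* if they are all linear, all conjunctions, or all disjunctions. Constants and projections count as each of these.

**Fact A** ([3] for (i), [18] for (ii) and (iii)).

(i) For a two-valued logic with one designated value, implication is in P if the connectives are tame, and coNP-complete otherwise.

(ii) If Boolean connectives are not tame, then $\wedge$ and $\vee$ are given by polynomials.

(iii) An idempotent Boolean function that is not a projection generates $\wedge$, $\vee$, the ternary majority function, or ternary parity.

For a finite set $\Lambda$ of relations on a finite domain, $\mathrm{CSP}(\Lambda)$ asks whether a conjunction of constraints from $\Lambda$ is satisfiable. A *polymorphism* of a set of relations is an operation that preserves each of them when applied coordinatewise. In this paper a *cyclic* operation is a 5-ary operation $w$ satisfying $w(x_1,\dots,x_5)=w(x_2,\dots,x_5,x_1)$.

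**Fact B.** If $\Lambda$ has a cyclic polymorphism, then $\mathrm{CSP}(\Lambda)$ is in P [6, 22]. If the domain has three elements, $\Lambda$ contains all singletons, and $\Lambda$ has no cyclic polymorphism, then $\mathrm{CSP}(\Lambda)$ is NP-complete [2, 7].

## 3. Closed Relations and Links

Put $a\le b$ if $u(a)\in D$ implies $u(b)\in D$ for every unary polynomial $u$. This is the analogue of the syntactic order of a regular language [17]. All polynomials are monotone for $\le$, and $D$ is upward closed. Tuples are compared coordinatewise. We write ${\uparrow}$ and ${\downarrow}$ for upward and downward closure.

The logic is *reduced* if $\le$ is antisymmetric. Otherwise, identifying equivalent values gives a logic with fewer values and the same relation $\models$.

A set $K\subseteq A$ is *closed* if it is an intersection of sets $u^{-1}(D)$ for unary polynomials $u$. The sets $A$, $D$ and ${\uparrow}a$ are closed. A *closed relation* is a set $p^{-1}(K)$, where $p$ is a polynomial and $K$ is closed. Closed relations are upward closed. If constants are available, a *closed condition* $p\in K$ can be expressed by a bounded number of premises $u(p)$. Let $\mathrm{CON}(M)$ be the problem whether a finite set of closed conditions is satisfiable.

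Let $K$ be closed and $a\notin K$. For a read-once polynomial $p(\bar x,z)$ containing $z$, define

$$
\begin{aligned}
C_p&=\{\bar x : p(\bar x,a)\ge a \text{ and } p(\bar x,K)\subseteq K\},\\
P_p&=\{\bar x\in C_p : p(\bar x,a)=a\},\\
G_p&=\{\bar x\in C_p : p(\bar x,a)\in K\}.
\end{aligned}
$$

The sets $C_p$ and $G_p$ are intersections of closed relations. We call $p$ an *$(a,K)$-link* if $C_p=P_p\cup G_p$. Links can be chained. If $\bar x_j\in C_{p_j}$ for all $j$, then

$$
p_1(\bar x_1,p_2(\bar x_2,\dots p_m(\bar x_m,a)\dots)) \tag{1}
$$

equals $a$ when $\bar x_j\in P_{p_j}$ for all $j$, and lies in $K$ otherwise.

Let $\Lambda(a,K)$ consist of all closed relations, all singletons, and the relations $P_p$ for all $(a,K)$-links $p$.

Finally, call $M$ *essential* if some pair $(\Gamma,\varphi)$ has a countermodel, but has none whose values lie in a proper subalgebra.

## 4. The Complexity of the Implication Problem

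For a fixed logic $M$ we study the following problem.

> *Problem:* $\mathrm{IMP}(M)$
>
> *Instance:* A finite set $\Gamma$ of formulae and a formula $\varphi$, all over $B$.
>
> *Question:* Is $\Gamma\models\varphi$?

It belongs to coNP, because a countermodel can be guessed and checked.

**Theorem 1.** *For every logic $M$ with at most three truth values, $\mathrm{IMP}(M)$ is in P or is coNP-complete. If $M$ is reduced and has three values, the cases are as follows.*

1. *Let $M$ be essential. If $\Lambda(a,K)$ has a cyclic polymorphism for every closed $K$ and every $a\notin K$, then $\mathrm{IMP}(M)$ is in P. Otherwise it is coNP-complete.*
2. *Let $M$ not be essential. If the connectives are tame on every two-element subalgebra with exactly one designated value, then $\mathrm{IMP}(M)$ is in P. Otherwise it is coNP-complete.*

Lemmas 2–4 give the lower bounds, and Lemmas 5–10 give the algorithms. In these lemmas, $M$ is reduced and has three values.

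### 4.1. Lower bounds

**Lemma 2.** *Suppose that two binary polynomials act as $\wedge$ and $\vee$ on a two-element set $\{0,1\}\subseteq A$. Then $\mathrm{IMP}(M)$ is coNP-hard.*

*Proof.* After exchanging the names $0$ and $1$ if necessary, there is a unary polynomial $q$ with $q(1)\in D$ and $q(0)\notin D$.

We turn polynomials into formulae by using three new variables for the three constants. The constants then have 27 *interpretations*, one of which is the intended one. We first normalise $\wedge$ and $\vee$ in all interpretations at once, by an iteration argument from tame congruence theory [12].

Call a unary polynomial *neutral* if it fixes $0$ and $1$ in the intended interpretation. For each interpretation choose a neutral polynomial whose image there is as small as possible. Compose these, and let $\varepsilon$ be the sixth power of the result.

Fix any interpretation, and let $U$ be the image of $\varepsilon$. By minimality, every neutral polynomial that maps $U$ into $U$ permutes $U$. Its sixth power is therefore the identity on $U$.

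Put $\hat0=\varepsilon(0)$, $\hat1=\varepsilon(1)$, $j_0(x,y)=\varepsilon(x\vee y)$, $\delta(x)=j_0(x,x)$, and $j_1=\delta^5\circ j_0$. Obtain $j_2(x,y)$ by applying $j_1(\cdot,y)$ six times to $x$. Obtain $x\sqcup y$ by applying $j_2(x,\cdot)$ six times to $y$. These three steps successively ensure

$$
x\sqcup x=x,\qquad x\sqcup\hat0=x,\qquad \hat0\sqcup x=x\qquad(x\in U).
$$

Dually we get an operation $\sqcap$ on $U$ that is idempotent and has unit $\hat1$. In the intended interpretation, $\sqcup$ and $\sqcap$ act as $\vee$ and $\wedge$ on $\{0,1\}$.

We reduce from the following problem: given positive 3-clauses and pairs of variables, satisfy the clauses without making both members of any pair true. It is NP-complete, by introducing variables for the negative literals of a 3-CNF, as in [3].

Let $\psi$ be a balanced $\sqcup$-combination of $\hat0$ and the formulae $\varepsilon(x)\sqcap\varepsilon(y)$ for all pairs $\{x,y\}$. Balancing keeps its size polynomial. The conclusion is $q(\psi)$. The premises are

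- $q(\psi')$, for each $\psi'$ obtained from $\psi$ by replacing one disjunct with $\hat1$, and
- $q\big(((\varepsilon(x)\sqcup\varepsilon(y))\sqcup\varepsilon(z))\sqcup\psi\big)$, for each clause $x\vee y\vee z$.

A solution gives a countermodel in the intended interpretation.

Conversely, take any countermodel. No premise has the same value as the conclusion, so no disjunct of $\psi$ equals $\hat1$. In particular $\hat0\ne\hat1$. The set $V=U\setminus\{\hat1\}$ has at most two elements, and $\sqcup$ acts on it as a maximum with least element $\hat0$. Thus $\psi\in V$.

If every clause has a variable with $\varepsilon(x)=\hat1$, then making exactly these variables true gives a solution. Otherwise some clause has its value in $V$, and its premise forces $\psi=\hat0$. Then all disjuncts equal $\hat0$. Since $U\setminus\{\hat0\}$ is closed under $\sqcap$, every pair contains a variable with $\varepsilon(x)=\hat0$. The premises exclude a clause consisting only of such variables. So the variables with $\varepsilon(x)\ne\hat0$ give a solution. ∎

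Fix variables $\bar\kappa=(\kappa_1,\kappa_2,\kappa_3)$. A triple $\bar c\in A^3$ is *generating* if every value equals $\tau(\bar c)$ for some formula $\tau(\bar\kappa)$. Let $\mathrm{Th}(\bar c)$ be the set of formulae in $\bar\kappa$ that are designated at $\bar c$. Up to equivalence there are only finitely many formulae in a fixed number of variables. Hence such sets may be used as premises.

If $\bar c$ and $\bar d$ are generating and $\mathrm{Th}(\bar c)=\mathrm{Th}(\bar d)$, then $\tau(\bar c)\mapsto\tau(\bar d)$ is an automorphism of $M$. To see that it is well defined, let $\tau(\bar c)=\tau'(\bar c)$. Every unary polynomial operation has the form $u(\bar d,\cdot)$ for a formula $u$, and

$$
u(\bar d,\tau(\bar d))\in D\iff u(\bar c,\tau(\bar c))\in D\iff u(\bar d,\tau'(\bar d))\in D .
$$

Since $M$ is reduced, $\tau(\bar d)=\tau'(\bar d)$. The map is onto, and it respects the connectives and $D$.

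**Lemma 3.** *If $M$ is essential, then $\mathrm{CON}(M)$ reduces to the complement of $\mathrm{IMP}(M)$.*

*Proof.* Take a pair witnessing that $M$ is essential, and identify variables that have equal values in one of its countermodels. This gives a pair $(\Gamma_0,\varphi_0)$ in $\bar\kappa$ that has countermodels, all of them generating. Choose a countermodel $\bar c$ with $\mathrm{Th}(\bar c)$ maximal. The countermodels of $(\Gamma_0\cup\mathrm{Th}(\bar c),\varphi_0)$ are exactly the images of $\bar c$ under automorphisms.

Add the given closed conditions as premises, replacing each constant by a formula that has this value at $\bar c$. The resulting pair has a countermodel exactly when the conditions are satisfiable. ∎

**Lemma 4.** *If $M$ is essential and some $\Lambda(a,K)$ has no cyclic polymorphism, then $\mathrm{IMP}(M)$ is coNP-hard.*

*Proof.* There are finitely many 5-ary operations. So some finite $\Lambda\subseteq\Lambda(a,K)$ contains the singletons and has no cyclic polymorphism, and $\mathrm{CSP}(\Lambda)$ is NP-complete. We remove singleton constraints from its instances by substituting constants.

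By Lemma 2 and Fact A(ii), we may assume that the connectives are tame on all two-element subalgebras. By Lemma 3, we are done if $\mathrm{CSP}(\Lambda)$ reduces to $\mathrm{CON}(M)$. We may therefore assume that some link used in $\Lambda$ has both $P_p$ and $G_p$ nonempty. In particular, $K\neq\emptyset$.

*The reduction.* Choose a generating triple $\bar c$ with $\mathrm{Th}(\bar c)$ maximal among generating triples. Replace each constant by a fixed formula in $\bar\kappa$ that has this value at $\bar c$.

Call a triple $\bar d$ *degenerate* if it is not generating and $\mathrm{Th}(\bar d)\supseteq\mathrm{Th}(\bar c)$. A formula $\sigma(\bar\kappa)$ *blocks* $\bar d$ if $\sigma(\bar d)=\tau(\bar d)$ for some $\tau$ with $\tau(\bar c)\in K$. Among the formulae with $\sigma(\bar c)=a$, choose one that blocks as many degenerate triples as possible.

Since $K$ is closed, some unary polynomial $q$ satisfies $q(K)\subseteq D$ and $r:=q(a)\notin D$. Consider an instance consisting of closed conditions and constraints $\bar x_j\in P_{p_j}$ for $1\le j\le m$. Put

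$$
\chi(z)=q(p_1(\bar x_1,\dots p_m(\bar x_m,z)\dots)),\qquad \varphi=\chi(\sigma).
$$

The conclusion is $\varphi$. The premises are:

(a) the closed conditions of the instance, and the conditions $\bar x_j\in C_{p_j}$;

(b) $\chi(\tau)$, for all $\tau(\bar\kappa)$ with $\tau(\bar c)\in K$;

(c) $\theta(\bar\kappa,\varphi)$, for all formulae $\theta$ in four variables that are designated at $(\bar c,r)$.

Links are read-once, so this pair has polynomial size. By (1), its countermodels with $\bar\kappa=\bar c$ are exactly the solutions of the instance.

Suppose a countermodel has $\bar\kappa=\bar d$. By (c), $\mathrm{Th}(\bar d)\supseteq\mathrm{Th}(\bar c)$. If $\bar d$ is generating, the two theories are equal, and an automorphism turns the countermodel into a solution. Otherwise $\bar d$ is degenerate, and by (b) it is not blocked.

Fix an unblocked degenerate triple $\bar d$. It remains to show that either $\mathrm{CSP}(\Lambda)$ reduces to $\mathrm{CON}(M)$, or no countermodel has $\bar\kappa=\bar d$.

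*Links at an unblocked triple.* Let $\rho$ be the set of pairs $(\tau(\bar c),\tau(\bar d))$. It is a subalgebra of $A^2$ with domain $A$, its range is a proper subalgebra $S$, and $\rho(D)\subseteq D$. The value $s=\sigma(\bar d)$ is not in $\rho(K)$. Hence $S=\{s,s'\}$ and $\rho(K)=\{s'\}$.

For a polynomial $p$, let $p'$ be the result of evaluating at $\bar d$ the formulae that replace its constants. Let $p$ be a link, and let $\bar x\mathrel\rho\bar x'$ coordinatewise. Then

$$
\begin{aligned}
\bar x\in G_p&\implies p'(\bar x',s)=s',\quad p'(\bar x',s')=s',\\
\bar x\in P_p&\implies p'(\bar x',s)=s,\quad\ p'(\bar x',s')=s'.
\end{aligned}\tag{2}
$$

The three equations with right side $s'$ follow from $(a,s)\in\rho$ and $\rho(K)=\{s'\}$. For the fourth, choose formulae $\bar\xi$ with values $\bar x$ at $\bar c$ and $\bar x'$ at $\bar d$. The formula $p(\bar\xi,\sigma)$ has value $a$ at $\bar c$. It blocks every triple blocked by $\sigma$, as witnessed by the formulae $p(\bar\xi,\tau)$. By the choice of $\sigma$ it cannot also block $\bar d$, so its value at $\bar d$ is $s$.

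Read $s$ as false and $s'$ as true. For a link with $P_p$ and $G_p$ nonempty, (2) shows that $p'$ is neither linear nor a conjunction on $S$. By tameness, all polynomials over $S$ are disjunctions.

For every link with $P_p\ne\emptyset$ we thus have $p'=z\vee\bigvee_{i\in I}x_i$ on $S$, for some set $I$. Put $Y=\{y:\rho(y)=\{s\}\}$. Then (2) gives

$$
P_p=\{\bar x\in C_p: x_i\in Y\text{ for all }i\in I\}.
$$

If $Y$ is closed, which includes $Y=\emptyset$, then $\mathrm{CSP}(\Lambda)$ reduces to $\mathrm{CON}(M)$. The same holds if $Y$ has a greatest element. Indeed, closed relations are upward closed, so that element may be substituted for every variable restricted to $Y$.

*The remaining case.* Since $Y\cap K=\emptyset$, the set $Y$ now consists of two incomparable values and is not closed. The third value $\top$ is the only element of $K$, and $\rho$ is a homomorphism with kernel classes $Y$ and $\{\top\}$. As $M$ is reduced, we can write $Y=\{0,1\}$ with $0\in D$ and $1\notin D$.

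If $r=\top$, then $D=\{0\}$ and $q(\top)=0$, so $q'$ negates $S$. This is impossible, and hence $r=1$. It follows that $q'(s)=\rho(1)=\rho(0)$ and $q'(s')=\rho(q(\top))$ are both designated.

Suppose that a countermodel has $\bar\kappa=\bar d$. Then $\varphi$ has an undesignated value $q'(e)$, where $e\notin S$. Thus $S=q'^{-1}(D)$ is closed, and so $S\ne Y$. Also $S\neq\{1,\top\}$, for otherwise $\rho(0)=\top\in D$ and then $\rho(\top)=1\in D$. Hence $S=\{0,\top\}$ and $e=1$.

The values $q'(0)$ and $q'(1)$ lie in one kernel class, and only the first is designated. So $\varphi$ has value $1=r$. By (c), the subalgebra $\rho_1$ of $A^2$ generated by $\rho\cup\{(1,1)\}$ satisfies $\rho_1(D)\subseteq D$.

Since $\rho$ permutes $\{0,\top\}$ and $\rho(1)=\rho(0)$, the subalgebra $\rho_1\circ\rho_1$ is reflexive and contains $(1,0)$. Being reflexive, it is preserved by all unary polynomials. It also maps $D$ into $D$. Therefore $1\le0$, although these values are incomparable. This contradiction completes the proof. ∎

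### 4.2. Upper bounds

We first show that formulae of unbounded size are no obstacle to applying Fact B.

**Lemma 5.** *Let $w$ be a cyclic polymorphism of the closed relations. Then one can decide in polynomial time whether a set of closed conditions and conditions $x\in Y$ is satisfiable, where the sets $Y$ are preserved by $w$.*

*Proof.* For each node $\nu$ in the tree of a closed condition, let $p_\nu$ be the polynomial below $\nu$, made read-once by renaming its variables. Define

$$
T_\nu=\{(p_\nu(h_1),\dots,p_\nu(h_5),p_\nu(w(h_1,\dots,h_5))) : h_1,\dots,h_5\text{ assignments}\}\subseteq A^6 .
$$

These sets can be computed bottom-up by applying the connectives coordinatewise.

Introduce a variable $X_\nu$ of sort $T_\nu$, ranging over subsets of $A$. At a leaf, require $X_\nu$ to contain the value of its variable or constant. At a node $\nu=f(\nu_1,\dots,\nu_k)$, require $f(X_{\nu_1},\dots,X_{\nu_k})\subseteq X_\nu$. At the root of a condition $p\in K$, require $X_\nu\subseteq K$. An assignment to the original variables extends to a solution exactly when it satisfies the original conditions.

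On the sort $T$ define the cyclic operation

$$
w_T(X_1,\dots,X_5)=\{b:(a_1,\dots,a_5,b)\in T\text{ for some }a_i\in X_i\},
$$

and use $w$ on the original variables. The leaf constraints are preserved by definition. The inner constraints are preserved because $f(T_{\nu_1},\dots,T_{\nu_k})=T_\nu$. The root constraints are preserved because $w$ preserves $p_\nu^{-1}(K)$.

Take the disjoint union of the finitely many sorts, and add one new element as the output on all other argument tuples. We obtain a fixed finite constraint language with a cyclic polymorphism, so Fact B applies. ∎

From here through Lemma 10, **assume that every $\Lambda(a,K)$ has a cyclic polymorphism**. These polymorphisms are idempotent, because they preserve singletons. The next lemma gives the product structure on which the algorithms rely.

**Lemma 6.** *Let $p$ be an $(a,K)$-link with $P_p\ne\emptyset$, and let $Y_i$ be the projection of $P_p$ to coordinate $i$. Then $G_p$ is disjoint from $\prod_i{\downarrow}Y_i$.*

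*Proof.* Write $C,P,G$ for $C_p,P_p,G_p$, and let $w$ be a cyclic polymorphism of $\Lambda(a,K)$.

Take five tuples from $C$, at least one of them in $G$. Each cyclic shift of this sequence puts the chain (1), with five copies of $p$, into $K$. This is a closed condition. Applying $w$ to the five shifts gives a constant sequence $(v,\dots,v)$ with $v\in C$, and its chain lies in $K$. Hence $v\in G$. For $x\cdot y=w(x,y,y,y,y)$ we obtain

$$
P\cdot P\subseteq P,\qquad C\cdot G\subseteq G,\qquad G\cdot C\subseteq G. \tag{3}
$$

*Step 1: if $t$ is maximal in $P$, then no $s\in P$ has $s_i>t_i$.*

Write $t[y]$ for $t$ with its $i$th entry replaced by $y$. For $y>t_i$ we have $t[y]\in C\setminus P=G$, and so $t[y\cdot t_i]=t[y]\cdot t\in G$. Since ${\uparrow}t_i$ is closed, this gives $y\cdot t_i>t_i$.

Let $x*y$ be the result of multiplying $x$ six times on the right by $y$. The sixth power of a map on three elements is idempotent, so $(x*y)*y=x*y$.

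Suppose $s\in P$ has $s_i>t_i$. Put $s'=s*t\in P$ and $y=s'_i$. Then $y>t_i$ and $y*t_i=y=y*y$. Thus $s'*t=s'*t[y]$. By (3), the left side is in $P$ and the right side is in $G$, a contradiction.

*Step 2.* Let $P^\circ$ be the set of maximal elements of $P$, and let $Z_i$ be its projections. By Step 1 they are antichains. We may assume $G\ne\emptyset$. Then $\le$ is not equality, so $|Z_i|\le2$. A product of two elements of $Z_i$ lies below some element of $Z_i$, because $P^\circ\cdot P^\circ\subseteq P$.

Suppose the lemma fails. As $G$ is upward closed, it meets $Z=\prod_iZ_i$. Choose $g\in G\cap Z$ and $s\in P^\circ$ whose set $J$ of agreeing coordinates is as large as possible. Take $i\notin J$, so that $Z_i=\{s_i,g_i\}$.

The tuple $s\cdot g\in G$ agrees with $s$ on $J$. If $s_i\cdot g_i\le s_i$, we could raise it to a member of $G\cap Z$ agreeing with $s$ on $J\cup\{i\}$. Hence $s_i\cdot g_i\not\le s_i$.

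Choose $t\in P^\circ$ with $t_i=g_i$, and $s'\in P^\circ$ above $s\cdot t$. Then $s'_i\ne s_i$, so $s'_i=g_i=(g\cdot t)_i$. The tuple $g\cdot t\in G$ agrees with $s\cdot t$ on $J$. It can therefore be raised to a member of $G\cap Z$ agreeing with $s'$ on $J\cup\{i\}$. This contradicts the choice of $J$. ∎

A *skeleton* of a coloured rooted tree is a set of pairs $(\mu,\nu)$ of nodes with three properties:

- $\nu$ is $\mu$ or a descendant of $\mu$, and the two have the same colour;
- the root is the first component of some pair;
- for each pair $(\mu,\nu)$, every child of $\nu$ is the first component of some pair.

**Lemma 7.** *Every finite coloured tree has a skeleton whose size is bounded in terms of the degree and the number of colours.*

*Proof.* Pair the root with a deepest node $\nu$ of the same colour. The subtrees at the children of $\nu$ omit that colour, so induction applies to them. ∎

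There are five partial orders on three elements. The next lemma covers three of them: the antichain, the order with one comparable pair, and the order with two incomparable values below a third.

**Lemma 8.** *Suppose there is a value $\top$ such that $a<b$ only holds for $b=\top$. Then $\mathrm{IMP}(M)$ is in P.*

*Proof.* For each $r\notin D$ we look for a model of $\Gamma$ in which $\varphi=r$. If $r$ is maximal, this is a closed condition, and Lemma 5 applies.

Call the values strictly below $\top$ *low*, and assume that $r$ is low. Low values are minimal. If $b$ is maximal, then ${\downarrow}b$ is closed: it is $A$, or $\{b\}$, or ${\uparrow}r$. Likewise ${\downarrow}Y$ is closed whenever $\top\in Y$.

Put $L=A\setminus\{\top\}$. We use Lemma 5 with an idempotent $w$, chosen to preserve $L$ if any cyclic polymorphism of any $\Lambda(a,K)$ does so.

*Conditions for a pair of nodes.* Let $\nu$ be a proper descendant of $\mu$ in $\varphi$, and let $a$ be low. We construct conditions ensuring that $\mu$ has value $a$ whenever $\nu$ does.

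Start with a *frontier* consisting of the nodes that branch off the path from $\mu$ to $\nu$ above $\nu$. In the subformula at $\mu$, replace $\nu$ by $z$ and the frontier nodes by distinct variables. The result $p$ is an $(a,\{\top\})$-link, because ${\uparrow}a=\{a,\top\}$. Compute the projections $Y_i$ of $P_p$ by dynamic programming on this read-once formula. If $P_p=\emptyset$, declare the conditions unsatisfiable.

While some frontier node is not a variable and has $\top\notin Y_i$, replace it in the frontier by its children, and recompute $p$ and the $Y_i$. For the final frontier subformulae $\bar\psi$, impose

$$
p(\bar\psi,a)\ge a,\qquad \psi_i\in{\downarrow}Y_i\ \text{ for all }i. \tag{4}
$$

Each condition is closed, or restricts a variable to a singleton or to $L$. The last case occurs only if $L$ is a projection of $P_p$, and then $w$ preserves $L$. So Lemma 5 handles (4).

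Conditions (4) imply $p(\bar\psi,a)=a$. Otherwise this value is $\top$, and monotonicity puts the values of $\bar\psi$ into $G_p$, contrary to Lemma 6.

*The algorithm.* Enumerate the sets of pairs $(\mu,\nu)$, with $\nu$ at or below $\mu$, up to the size bound of Lemma 7. Label each pair with a low value $a$. If $\nu=f(\nu_1,\dots,\nu_k)$, also choose values $a_1,\dots,a_k$ with $f(a_1,\dots,a_k)=a$. Keep a choice only if the root starts a pair labelled $r$, and each $\nu_i$ with $a_i$ low starts a pair labelled $a_i$. There are polynomially many choices.

For each choice, test whether $\Gamma$ is satisfiable together with the following conditions for every pair:

- conditions (4), if $\mu\ne\nu$;
- $\nu=a$, if $\nu$ is a variable;
- $\nu_i\le a_i$ for every maximal $a_i$, if $\nu=f(\nu_1,\dots,\nu_k)$.

These conditions imply, by induction from the leaves, that both nodes of each pair have its label as their value. Here we use monotonicity and the minimality of low values. So a successful test gives $\varphi=r$.

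*Completeness.* Let $h$ be a model of $\Gamma$ with $h(\varphi)=r$. For a set $N$ of nodes whose $h$-values are at most $\top$, let $h_N$ be the evaluation in which the nodes of $N$ are overridden by $\top$. Then $h_N\ge h$ at every node. Choose $N$ ma\ximal subject to $h_N(\varphi)=r$.

Call a node *live* if its $h_N$-value is low. On live nodes $h_N$ agrees with $h$. Overriding a live node changes the value of the root, and hence raises every ancestor from a low value to $\top$. The live nodes therefore form a subtree containing the root.

Colour this subtree by values, take a skeleton from Lemma 7, and use the $h_N$-values as labels. The conditions at the nodes $\nu$ hold under $h$.

To verify (4), we claim that the $h_N$-values of the frontier belong to $P_p$ at every stage. Initially this holds because $\mu$ and $\nu$ have value $a$, and overriding $\nu$ raises $\mu$ to $\top$. A node that is expanded has $\top\notin Y_i$, so it is not in $N$. Its value is thus computed from its children, and the claim persists.

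Since $h\le h_N$, the $h$-values of the final frontier lie in the sets ${\downarrow}Y_i$. Also $p(h(\bar\psi),a)=h(\mu)=a$. Hence this choice passes the test. ∎

The two remaining orders are the chain and the *flat order*, in which a value $\bot$ lies below two incomparable values $0$ and $1$.

**Lemma 9.** *Let $\le$ be the chain or the flat order. Suppose that the maximum operation $\sqcup$ of some linear order $\sqsubseteq$ on $A$ preserves all closed relations. Then $\mathrm{IMP}(M)$ is in P. For the chain, the supposition holds with $\sqsubseteq$ equal to $\le$.*

*Proof.* The last sentence holds because closed relations are upward closed.

Treat the $n$ variable occurrences of $\varphi$ as distinct variables, and let $R\subseteq A^n$ be the set of tuples making $\varphi$ designated. It is closed under $\sqcup$. Put $R_x=\{y\in R:y\sqsubseteq x\}$.

Call $x\notin R$ *saturated* if $x\sqcup y\in R$ for all $y\in R\setminus R_x$. Call it *critical* if it is $\sqsubseteq$-maximal among the saturated tuples with the same set $R_x$. Critical tuples are a form of the pseudo-closed sets of Guigues and Duquenne [10]. We need two of their properties.

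*(i) Every $x\notin R$ has a critical $c\sqsupseteq x$ such that no $y\in R$ satisfies $x\sqsubseteq y\sqsubseteq c$.*

Among all tuples $c\sqsupseteq x$ with the latter property, choose one with $R_c$ maximal. Let $b$ be the join of $\{x\}\cup R_c$. Then $b\notin R$ and $R_b=R_c$. If $y\in R\setminus R_b$, maximality gives $y'\in R$ with $x\sqsubseteq y'\sqsubseteq b\sqcup y$. Thus $b\sqcup y$ is the join of $\{y,y'\}\cup R_c$, and it lies in $R$. So $b$ is saturated, and a critical tuple above it with the same set $R_b$ proves (i).

*(ii) The join $e$ of two incomparable critical tuples $c,c'$ lies in $R$.*

Otherwise $e$ is saturated, since $e\sqcup y=(c\sqcup y)\sqcup(c'\sqcup y)$. By criticality there are $y\in R_e\setminus R_c$ and $y'\in R_e\setminus R_{c'}$. But then $e=(c\sqcup y)\sqcup(c'\sqcup y')\in R$.

*The algorithm.* For each critical $c$, consider the models of $\Gamma$ whose tuple of occurrence values is $\sqsubseteq c$. They are closed under $\sqcup$. If there are any, compute the greatest one, using Lemma 5 with the 5-ary maximum, and test whether it is a countermodel. By (i), this finds a countermodel whenever one exists.

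Criticality is expressible in monadic second-order logic over syntax trees whose variable leaves carry values. It is therefore recognised by a fixed deterministic bottom-up tree automaton [20]. The automaton lets us test whether a partial tuple extends to a critical one. So the critical tuples can be listed in time polynomial in their number and the size of $\varphi$.

*Counting critical tuples.* We use the loop argument familiar from the ambiguity of automata [21]. A critical tuple colours each node with its value and its automaton state. We claim that if a pair $(\mu,\nu)$ of a skeleton has a given colour, then this colour determines the entries at the leaves below $\mu$ but outside the subtree at $\nu$. A critical tuple is then determined by a coloured skeleton of bounded size, and there are only polynomially many of these.

Suppose two critical tuples give different labellings $s,t$ to the context between $\mu$ and $\nu$, with the same colour at both ends. Let $a$ be the value in this colour. Let $p(\bar x,z)$ consist of two copies of the context, one inside the other, with distinct variables. Its labellings $S=(s,t)$ and $T=(t,s)$ are $\sqsubseteq$-incomparable. Put $U=S\sqcup T$, and identify each labelling with the unary polynomial it defines.

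Let $Q$ be the context above $\mu$, labelled by the first critical tuple. In that labelled tree, replace the part between $\mu$ and $\nu$ by a word $W$ over $\{S,T,U\}$. If $W$ contains no $U$, the automaton accepts the result. If $W$ contains $U$, the result is the join of two incomparable critical tuples of the new formula. By (ii), $Q(W(a))\in D$ in that case. Define the closed set

$$
K=\{b: Q(W(b))\in D\text{ for all words }W\text{ over }\{S,T,U\}\}.
$$

Then $a\notin K$, all three labellings map $K$ into $K$, and $U(a)\in K$. Moreover $S(a)=T(a)=a$, and $U(a)\ge a$ because $\sqcup$ preserves closed relations. Thus $S,T\in P_p$ and $U\in G_p$. Every entry of $U$ comes from $S$ or $T$, so Lemma 6 gives a contradiction if $p$ is an $(a,K)$-link.

In the flat order, $a<U(a)$ forces $a=\bot$. A monotone map that moves $\bot$ is constant, and if it preserves $K$, its value lies in $K$. Hence $p$ is a link.

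In the chain $0<1<2$, the polynomial $p$ is a link except possibly when $a=0$ and $K=\{2\}$. In that case there are two possibilities.

- If $S$ and $T$ both fix $1$, regard $p$ as a $(1,\{2\})$-link.
- If one of them, say $S$, does not fix $1$, then its image is $\{0,2\}$. So $S(p(\bar x,z))$ is a $(0,\{2\})$-link.

For the link $\tilde p$ so obtained, we again have $S,T\in P_{\tilde p}$ and $U\in G_{\tilde p}$. This contradicts Lemma 6 and proves the claim. ∎

**Lemma 10.** *If $\le$ is the flat order, then $\mathrm{IMP}(M)$ is in P.*

*Proof.* Restrict an idempotent cyclic polymorphism of the closed relations to $\{0,1\}$, and replace the output $\bot$ by $0$. The resulting cyclic Boolean operation preserves the Boolean part of every closed relation, since these relations are upward closed. By Fact A(iii), so does $\wedge$, $\vee$, majority, or parity.

Suppose first that $\vee$ does; the case of $\wedge$ is symmetric. Then the maximum for $\bot\sqsubset0\sqsubset1$ preserves every closed relation. Indeed, given two tuples in the relation, treat the coordinates where both are $\bot$ as constants. Raise every other $\bot$ to the entry of the other tuple, and apply $\vee$. Now Lemma 9 applies.

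So let majority or parity preserve the Boolean parts. We distinguish two cases.

*Case 1: no ternary polynomial is undesignated exactly at $(\bot,\bot,\bot)$.*

Then a maximal countermodel gives $\bot$ to at most two variables. Try all choices of these variables. It remains to decide whether the set $X$ of Boolean models of $\Gamma$ on the other variables is contained in the set $X'$ of Boolean models of $\varphi$. Every model can be raised to a Boolean one on those variables. Hence Lemma 5 lets us find members of $X$ with prescribed entries.

For majority, $X'$ is determined by its projections to at most two coordinates [1]. Find a member of $X$ for each feasible prescription of at most two entries.

For parity, $X$ and $X'$ are affine. If $X\neq\emptyset$, find one member $h$. For each $i$, find a member that first differs from $h$ at position $i$, if there is one. These assignments span $X$.

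In both situations, $X\subseteq X'$ holds exactly when all assignments found lie in $X'$.

*Case 2: there is such a polynomial $t$.*

Then $t(x,x,x)$ shows that $\{0,1\}$ is closed. No unary polynomial $u$ sends exactly one of $0,1$ to $\bot$. Otherwise $t(u(x),u(y),u(z))\in D$ would define a 3-clause on Boolean inputs, and neither majority nor parity preserves a 3-clause.

Hence the partition $\{\bot\},\{0,1\}$ is a congruence. Reading $\bot$ as false, the connectives induce monotone Boolean functions on the quotient.

A monotone function that is not a conjunction has a maximal false point with at least two zeros. Fixing all but two of these zero positions according to that point yields $x\vee y$. Dually, a function that is not a disjunction yields $x\wedge y$.

If both kinds occurred, some read-once polynomial $p$ would induce $z\vee(x\wedge y)$. This is a $(\bot,\{0,1\})$-link with $(\bot,0),(0,\bot)\in P_p$ and $(0,0)\in G_p$, contrary to Lemma 6.

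So $\varphi$ induces a constant, a conjunction, or a disjunction, which we compute bottom-up. Apart from the constant case, $\varphi=\bot$ says that one variable, or that all variables, of a known set have value $\bot$. Lemma 5 tests these possibilities together with $\Gamma$. The conditions $\varphi=0$ and $\varphi=1$ are closed, so it tests those as well. ∎

*Proof of Theorem 1.* A logic with at most two values is covered by Fact A(i), or is trivial because all or none of its values are designated. A three-valued logic that is not reduced has the same implication problem as such a logic.

Let $M$ be reduced and three-valued. If it is essential, Lemma 4 gives the hardness statement. Lemmas 8–10 give the algorithm for all five orders.

If $M$ is not essential, then $\Gamma\models\varphi$ holds exactly when it holds in every proper subalgebra. Under the tameness assumption, each of these problems is trivial or is in P by Fact A(i). If the assumption fails, Fact A(ii) and Lemma 2 give hardness. ∎

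As an example, take Łukasiewicz's two disjunctions $\max(x,y)$ and $x\oplus y=\min(2,x+y)$ on $\{0,1,2\}$, with $D=\{2\}$. Every set of premises is satisfiable, and the connectives are tame on both two-element subalgebras. The logic is reduced, and it is essential, as $(\{x\oplus x\},x\oplus y)$ shows. The $(1,\{2\})$-link $\max(z,x\oplus y)$ violates the conclusion of Lemma 6. Hence implication is coNP-complete.

## 5. Dependence on the Connectives

Although the sets $\Lambda(a,K)$ are infinite, the classification is effective.

**Corollary 11.** *Given the truth tables and designated values of a three-valued logic, one can decide which case of Theorem 1 applies.*

*Proof.* The unary polynomial operations and the operations of three-variable formulae are computed by closing finite sets under $B$. They determine the order and the closed sets. They also determine whether $M$ is essential, since three variables suffice for a witness, as in Lemma 3.

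Fix a 5-ary operation $w$. The *profile* of a read-once polynomial $p(\bar x,z)$ records whether $z$ occurs, together with the set of all tuples of maps

$$
(p(h_1,\cdot),\dots,p(h_5,\cdot),p(w(h_1,\dots,h_5),\cdot)).
$$

There are finitely many profiles. The profile of $f(p_1,\dots,p_k)$ is computable from those of the $p_i$, so all profiles that occur can be listed.

A profile determines whether $p$ is an $(a,K)$-link, and whether $w$ preserves $P_p$. If $z$ is absent, it determines whether $w$ preserves $p^{-1}(K)$. All closed relations arise from read-once ones by identifying variables. We can thus test every idempotent cyclic $w$ against every $\Lambda(a,K)$. ∎

With two values, the complexity depends only on the clone generated by the connectives [3]. Our criterion refers to read-once polynomials, and the next result shows that this dependence on the chosen connectives is real. A similar effect is known for identities over the twelve-element group $A_4$ [13].

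**Proposition 12.** *There is a three-valued logic whose implication problem is in P, but becomes coNP-complete when one connective defined by a formula of the logic is added.*

*Proof.* Let $A=\{0,1,2\}$ and $D=\{2\}$. Define two connectives with values in $\{1,2\}$ by

$$
z\mathbin{\&}z'=2\iff z=z'=2,\qquad z\triangleleft x=2\iff z=2\text{ or }x\neq0 .
$$

Both are monotone for $0<1<2$.

Consider the root-to-leaf paths of $\varphi$ that never enter a right argument of $\triangleleft$. The formula is undesignated exactly when, on some such path, the leaf has a value other than $2$ and the right argument of every $\triangleleft$ is a variable with value $0$. For each path there is either no such assignment or a greatest one. Testing $\Gamma$ on these greatest assignments decides implication in polynomial time.

Now add the connective $g(z,x,y)=(z\triangleleft x)\mathbin{\&}(z\triangleleft y)$. It has value $2$ exactly when $z=2$, or both $x$ and $y$ are nonzero. Take an instance of the problem used in Lemma 2, with pairs $\{x_i,y_i\}$, and let $f$ be a new variable. Use the premise $((f\triangleleft x)\triangleleft y)\triangleleft z$ for each clause $x\vee y\vee z$, and the conclusion

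$$
g(\dots g(g(f,x_1,y_1),x_2,y_2)\dots,x_m,y_m).
$$

The countermodels are exactly the assignments with $f\ne2$ in which the nonzero variables of the instance form a solution. ∎

## 6. Conclusion

The P versus coNP-complete dichotomy for Boolean implication extends to all three-valued logics, with a decidable criterion. For essential logics, the boundary is drawn by the relations that the premises define together with those that one conclusion can repeat along a chain of links.

The restriction to three values enters in Lemmas 2, 4 and 6 and in the case distinction on the order. We make no claim about logics with more values. We also leave open the three-valued versions of the two refinements in [3]: the classification inside P, and the problem with a single premise. For background on the individual many-valued logics to which Theorem 1 applies, see [11].
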